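# Block Preconditioners for Biot's Model at Negative Poisson Ratios: Sharp Lower Bounds and a Robust Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the robustness of block preconditioners for the two-field Biot model extends to negative Poisson ratios. We consider stabilized $\mathbb P_1$-$\mathbb P_1$ and Mini elements on quasi-uniform meshes and a homogeneous isotropic solid. The boundary is partly clamped and impermeable, and partly free and drained. The relevant parameter is $\Lambda=(\lambda+2\mu)/(\lambda+2\mu/d)$, which is unbounded as the Poisson ratio tends to $-1$. The fixed-stress block diagonal preconditioner has a worst-case condition number of order $\Lambda$. In two dimensions, no combination of a homogeneous isotropic elasticity block and a local pressure block does better than $\sqrt\Lambda$. For constant hydraulic conductivity, we construct a local block diagonal preconditioner that is robust for all admissible Lamé coefficients, in two and three dimensions. Its first Lamé coefficient varies with the distance to the drained boundary. For variable conductivity in two dimensions, no local block diagonal preconditioner is robust, and the best worst-case condition number has order exactly $\sqrt\Lambda$.

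## 1 Introduction

We consider Biot's equations [4] for an elastic porous solid filled with an incompressible fluid. With the Biot–Willis constant scaled to one, the displacement $u$ and pressure $p$ satisfy

$$-\operatorname{div}\big(2\mu\,\varepsilon(u)+\lambda(\operatorname{div}u)I\big)+\nabla p=g,\qquad -\operatorname{div}\partial_tu+\operatorname{div}(K\nabla p)=f \tag{1}$$

in $\Omega\subset\mathbb R^d$, $d=2,3$. Here, $\varepsilon(u)$ is the symmetric gradient, $K$ is the hydraulic conductivity, and the Lamé coefficients $\lambda,\mu$ are constant. We write

$$\zeta^2=\lambda+2\mu/d,\qquad m=\lambda+2\mu,\qquad \Lambda=m/\zeta^2 \tag{2}$$

for the drained bulk modulus, the oedometric modulus, and their ratio. The material is admissible when $\mu>0$ and $\zeta^2>0$, so $\Lambda$ takes every value in $(1,\infty)$.

In terms of the Poisson ratio, $\Lambda=3(1-\nu)/(1+\nu)$ for a solid and $\Lambda=2/(1+\nu)$ for a planar sheet. (Plane strain of an admissible three-dimensional solid gives only $\Lambda<4$.) Negative Poisson ratios occur in re-entrant foams [12] and in polymer gels near their volume phase transition, where the bulk modulus softens [10].

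Adler, Gaspar, Hu, Rodrigo, and Zikatanov [1] analyzed block diagonal and block triangular preconditioners for stabilized discretizations of (1). Their displacement block is the elasticity matrix. Their pressure block adds $\zeta^{-2}$ times the mass matrix to the flow matrix, as in the fixed-stress split [11]. The bounds are stated to be independent of the physical parameters, but the estimate $\|v\|_{A_u}\le\sqrt d\,\zeta\|v\|_1$ in the proof uses $\lambda\ge0$, that is, $\Lambda\le d$.

Robust preconditioners are available for many related formulations [2, 5, 7, 13], mostly within the framework of [14]. The fixed-stress parameter has been studied numerically in [6], optimized for $\lambda>0$ in [18], and related to the extreme eigenvalues of the Schur complement in [19]. We know of no analysis with a free boundary that is uniform as $\Lambda\to\infty$, and of no lower bound for general local blocks in this limit.

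In this work, we obtain both. Call a block *local* if it couples only unknowns whose distance tends to zero with the mesh size $h$. For $d=2$ and the discretizations and boundary conditions of Section 2, Table 1 gives the exact order of the worst-case condition number.

**Table 1.** Order of the condition number for $d=2$, in the worst case over mesh size, time step, and conductivity

| Block diagonal preconditioner | constant $K$ | variable $K$ |
|---|---|---|
| $\mathcal B_D$ of [1] | $\Lambda$ | $\Lambda$ |
| best with a homogeneous isotropic elasticity block and a local pressure block | $\sqrt\Lambda$ | $\sqrt\Lambda$ |
| best with two local blocks | $1$ | $\sqrt\Lambda$ |

The entry $1$ is attained by an explicit preconditioner with the same sparsity as that of [1]. Its displacement block resembles the undrained split [11] in the interior and the drained material in a boundary layer. It is also robust for $d=3$, uniformly on a family of thin plates. A distance weight and Hardy's inequality appear in [20] for a different purpose, namely a Stokes pressure block that is robust in the geometry.

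Section 2 describes the discretization and the tools we need. Section 3 proves the lower bounds for constant conductivity, and Section 4 constructs the robust preconditioner. Section 5 treats variable conductivity, and Section 6 concludes.

## 2 Two-Field Formulation

Let $\Omega$ be a bounded, connected Lipschitz polytope. Its boundary is the union of $\Gamma_c$ and $\Gamma_t$, two nonempty finite unions of closed $(d-1)$-simplices with disjoint relative interiors. As in the footing problem of [1], $\Gamma_c$ is clamped and impermeable, while $\Gamma_t$ is drained and carries a prescribed traction. Thus,

$$V=\{v\in H^1(\Omega)^d: v|_{\Gamma_c}=0\},\qquad Q=\{q\in H^1(\Omega):q|_{\Gamma_t}=0\}.$$

Let $a(u,v)=2\mu(\varepsilon(u),\varepsilon(v))+\lambda(\operatorname{div}u,\operatorname{div}v)$. With $\operatorname{dev}$ denoting the trace-free part,

$$a(v,v)=(m-\zeta^2)\,e(v)^2+\zeta^2\|\operatorname{div}v\|^2,\qquad e(v)^2:=\tfrac d{d-1}\|\operatorname{dev}\varepsilon(v)\|^2. \tag{3}$$

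In particular, $a(v,v)\le dm\|\nabla v\|^2$. When $\Lambda$ is large, the energy controls little more than $e(v)$. This still controls the divergence up to a harmonic function.

**Lemma 1.** *Let $v\in V$, and extend $f=\operatorname{div}v$ by zero. Then $f=g+r$ in $L^2(\mathbb R^d)$, where $g$ is harmonic in $\mathbb R^d\setminus\Gamma_t$ and $\|r\|_{\mathbb R^d}\le e(v)$.*

*Proof.* The zero extension of $v$ lies in $H^1(\mathbb R^d\setminus\Gamma_t)^d$. Hence, the zero extension $E$ of $\operatorname{dev}\varepsilon(v)$ satisfies $\operatorname{div}\operatorname{div}E=\frac{d-1}d\Delta f$ off $\Gamma_t$. Define $r$ by its Fourier transform,
$$\hat r(\xi)=\tfrac d{d-1}\,\hat E(\xi):\big(\xi\otimes\xi/|\xi|^2-I/d\big).$$
Since $E$ is trace-free, $\Delta r=\frac d{d-1}\operatorname{div}\operatorname{div}E$, so $f-r$ is harmonic off $\Gamma_t$. The matrix in parentheses has squared Frobenius norm $(d-1)/d$, and Plancherel's theorem gives the bound. ∎

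### 2.1 Finite-Element Method

The meshes are conforming, simplicial, shape regular, and quasi-uniform, with maximal diameter $h$, and they resolve $\Gamma_t$. The space $Q_h\subset Q$ is piecewise linear. The space $V_h\subset V$ is piecewise linear or is the Mini space. One step of length $\tau$ of the stabilized scheme of [16] has the matrix

$$\mathcal A=\begin{pmatrix}A_u&B^T\\B&-C\end{pmatrix},\qquad (Bv,q)=-(\operatorname{div}v,q),\quad (Cp,q)=\big((\tau K+\eta h^2)\nabla p,\nabla q\big), \tag{4}$$

where $A_u$ represents $a$ and $0\le K\in L^\infty(\Omega)$. The stabilization parameter is independent of $h$ and satisfies $\eta\ge\delta/m$ for a fixed $\delta>0$. This includes the choice $\eta=\delta/\zeta^2$ of [1]. We denote the pressure mass matrix by $M$ and the two Schur complements by
$$S_u=A_u+B^TC^{-1}B,\qquad S_p=C+BA_u^{-1}B^T.$$

Let $\rho(x)=\operatorname{dist}(x,\Gamma_t)$. We use the weak inf-sup condition and Hardy's inequality:

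$$\gamma_B\|q\|\le\sup_{v\in V_h}\frac{(\operatorname{div}v,q)}{\|\nabla v\|}+h\|\nabla q\|,\qquad q\in Q_h, \tag{5}$$

$$\|q/\rho\|\le c_H\|\nabla q\|,\qquad q\in Q. \tag{6}$$

Inequality (6) is [8, Theorem 3.2 and Remark 3.3]. For (5), recall that $\operatorname{div}:V\to L^2(\Omega)$ has a bounded right inverse when part of the boundary is free [3, Lemma 3.2]. Let $v$ be the resulting preimage of $q$, and let $v_h$ be its Scott–Zhang interpolant [17]. Then $\|q\|^2=(\operatorname{div}v_h,q)-(v-v_h,\nabla q)$, which gives (5).

Constants hidden in $\lesssim$ depend only on $d$, the mesh regularity, $\delta$, $\gamma_B$, and $c_H$.

### 2.2 Block Preconditioners

Let $\mathcal N=\operatorname{diag}(N_u,N_p)$ be symmetric positive definite (SPD). Let $\beta$ and $\gamma$ be the largest and smallest moduli of the eigenvalues of $\mathcal N^{-1}\mathcal A$, so that $\kappa(\mathcal N^{-1}\mathcal A)=\beta/\gamma$. The preconditioner of [1] is
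$$\mathcal B_D=\operatorname{diag}(A_u,\,C+\zeta^{-2}M)^{-1}.$$

A block $N$ has *range at most $R$* if $(Nx,y)=0$ whenever the supports of the finite-element functions $x$ and $y$ are more than $R$ apart. A matrix with a bounded stencil has range $O(h)$. Our lower bounds allow a range independent of $h$, entries that depend arbitrarily on the data, and exact inversion of the blocks. Spectrally equivalent inexact blocks change condition numbers only by the equivalence constants.

Part (a) of the next lemma is a version of Zulehner's criterion [21].

**Lemma 2.** *(a) Suppose that $A_u\le N_u$, $C\le N_p$, and, for some $c_1$ and $c_2\ge1$,*
$$|(Bv,q)|\le c_1\|v\|_{N_u}\|q\|_{N_p},\quad N_u\le c_2(A_u+B^TN_p^{-1}B),\quad N_p\le c_2(C+BN_u^{-1}B^T). \tag{7}$$
*Then $\kappa(\mathcal N^{-1}\mathcal A)\le4c_2(1+c_1)$.*

*(b) For any SPD blocks, $\gamma N_u\le S_u$ and $\gamma N_p\le S_p$. If nonzero $v^\pm\in V_h$ and $q^\pm\in Q_h$ satisfy $\|v^+\|_{N_u}\le\|v^-\|_{N_u}$ and $\|q^+\|_{N_p}\le\|q^-\|_{N_p}$, then*
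$$\kappa(\mathcal N^{-1}\mathcal A)\ge\frac{|(\operatorname{div}v^+,q^+)|}{\|v^-\|_{S_u}\|q^-\|_{S_p}}. \tag{8}$$

*Proof.* (a) Clearly $\beta\le1+c_1$. Let $x=(u,p)$ with $\|x\|_{\mathcal N}=1$, and put $(F,G)=\mathcal Ax$ and $Y=\|\mathcal Ax\|_{\mathcal N^{-1}}$. Then
$$\|u\|_{A_u}^2+\|p\|_C^2=(F,u)-(G,p)\le Y.$$
From $Bu=G+Cp$ and $B^Tp=F-A_uu$, we get
$$\|Bu\|_{N_p^{-1}}^2+\|B^Tp\|_{N_u^{-1}}^2\le2Y^2+2Y.$$
Thus, (7) gives $1\le c_2(3Y+2Y^2)$, and so $Y\ge1/(4c_2)$.

(b) The diagonal blocks of $\mathcal A^{-1}$ are $S_u^{-1}$ and $-S_p^{-1}$. Since $\|\mathcal N^{1/2}\mathcal A^{-1}\mathcal N^{1/2}\|=1/\gamma$, the first claim follows. Consequently,
$$|(Bv^+,q^+)|\le\beta\|v^-\|_{N_u}\|q^-\|_{N_p}\le(\beta/\gamma)\|v^-\|_{S_u}\|q^-\|_{S_p}.\qquad∎$$

Since $h^2\|\nabla q\|^2\le(m/\delta)\|q\|_C^2$, condition (5) implies

$$C+M/m\lesssim C+BN_u^{-1}B^T\quad\text{whenever}\quad\|v\|_{N_u}^2\lesssim m\|\nabla v\|^2\ \text{ on }V_h. \tag{9}$$

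Define
$$\Lambda_\Omega=m\sup_{v\in V}\frac{\|\operatorname{div}v\|^2}{a(v,v)}.$$
The quantity $m/\Lambda_\Omega$ is the continuous version of the effective bulk modulus of [18, 19]. We have $1\le\Lambda_\Omega\le\Lambda$, by testing with gradients of $C_c^\infty(\Omega)$ functions and by (3).

**Proposition 1.** *For every conductivity $K$, the blocks $N_u=A_u$ and $N_p=C+M/m$ satisfy*
$$N_p\lesssim S_p\le\Lambda_\Omega N_p,\qquad \kappa(\mathcal N^{-1}\mathcal A)\lesssim\sqrt{\Lambda_\Omega}.$$
*Moreover, $\kappa(\mathcal B_D\mathcal A)\lesssim\Lambda$.*

*Proof.* The first claim follows from (9) and the definition of $\Lambda_\Omega$. For the second, apply Lemma 2(a) with $c_1=\sqrt{\Lambda_\Omega}$ and $c_2\lesssim1$. For the third, take $c_1=1$ and $c_2\lesssim\Lambda$. ∎

*Remark 1.* For $d=3$, the trace-free Korn inequality $\|\nabla v\|\le c\,e(v)$ holds on $V$ [3, Lemma 4.2]. By (3), $\Lambda_\Omega$ is then bounded independently of $\lambda$ and $\mu$. On a fixed three-dimensional domain, it therefore suffices to replace $\zeta^2$ by $m$ in $\mathcal B_D$. The inequality fails for $d=2$ [3, Section 6.6], and it degenerates on thin plates (Remark 3).

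## 3 Lower Bounds for Constant Conductivity

In this section and in Section 5, the parameters $\lambda,\mu,\eta$ are fixed, and the constants in $O(\cdot)$ may depend on them.

### 3.1 Test Functions

For $q\in L^2(\Omega)$, let $Sq=\operatorname{div}u$, where $u\in V$ solves $a(u,v)=(q,\operatorname{div}v)$ for all $v\in V$. The operator $S$ is bounded on $L^2(\Omega)$, and
$$(Sq,q)=\sup_{v\in V}\frac{(\operatorname{div}v,q)^2}{a(v,v)}.$$
When $\inf K>0$, we also use the norm
$$\|\varphi\|_*=\sup_{q\in Q}\frac{(\varphi,q)}{(\tau K\nabla q,\nabla q)^{1/2}},$$
which is continuous on $L^2(\Omega)$.

For $v\in V$ and $q\in Q$, let $v_h$ and $q_h$ be the piecewise linear Scott–Zhang interpolants. They converge in $H^1$, and interpolation enlarges supports by $O(h)$. Since $V_h\subset V$ and $Q_h\subset Q$,

$$\begin{aligned}\limsup_{h\to0}\|q_h\|_{S_p}^2&\le(\tau K\nabla q,\nabla q)+(Sq,q),\\ \limsup_{h\to0}\|v_h\|_{S_u}^2&\le a(v,v)+\|\operatorname{div}v\|_*^2.\end{aligned} \tag{10}$$

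For $d=2$, choose coordinates and a closed disc $\{|x|\le r_0\}$ disjoint from $\Gamma_c$, whose interior meets $\Omega$ in the half-disc $H=\{|x|<r_0,\ x_2>0\}$. Let $\chi$ be smooth, compactly supported in the open disc, and not identically zero on $x_2=0$. Set

$$v_k=\frac{\chi(x)}{2k}\,e^{-kx_2}\,(\sin kx_1,\,-\cos kx_1)\in V.$$

Without the cutoff, this field has strain $\frac12e^{-kx_2}\cos(kx_1)I$. Hence, as $k\to\infty$,

$$\|v_k\|+e(v_k)+\|\operatorname{div}v_k-\chi e^{-kx_2}\cos kx_1\|=O(k^{-3/2}),\qquad\|\operatorname{div}v_k\|\asymp k^{-1/2}. \tag{11}$$

By (3), it follows that $\Lambda_\Omega=\Lambda$ for $d=2$.

A local block cannot detect sign changes between separated pieces of a function. The next lemma shows that such sign changes reduce the Schur complement to about $M/m$ or less.

**Lemma 3.** *Let $f\in L^2(\Omega)$ with $\|f\|=1$, and let $\sigma>0$. There are finitely many disjoint closed cubes $G_j\subset\Omega$, indexed by $j\in\mathbb Z^d$, and numbers $c_j$ such that, with $\psi_j=1_{G_j}$, the functions*
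$$q^+=\sum_jc_j\psi_j,\qquad q^-=\sum_j(-1)^{j_d}c_j\psi_j$$
*satisfy*
$$\|q^+-f\|<\sigma,\qquad m(Sq^-,q^-)<1+\sigma. \tag{12}$$

*Proof.* Choose $\tilde f\in C_c(\Omega)$ with $\|\tilde f\|=1$ and $\|\tilde f-f\|<\sigma$. Let $G_j$ be the axis-parallel cube with center $j/n$ and side $(1-1/n)/n$. Put $c_j=\tilde f(j/n)$ and keep the cubes with $c_j\neq0$. As $n\to\infty$, we have $q^+\to\tilde f$ in $L^2$, $\|q^-\|\to1$, and $q^-\rightharpoonup0$. For large $n$, all supports lie in a fixed compact set $F\subset\Omega$.

The harmonic functions in the unit ball of $L^2(\Omega)$ are precompact in $L^2(F)$. Thus, the supremum $\theta_n$ of $(g,q^-)$ over these functions tends to zero. For $v\in V$, Lemma 1 gives
$$|(\operatorname{div}v,q^-)|\le e(v)\|q^-\|+\theta_n\big(e(v)+\|\operatorname{div}v\|\big).$$
We average this with the bound $\|\operatorname{div}v\|\,\|q^-\|$, using the weights $1-1/\Lambda$ and $1/\Lambda$. The Cauchy–Schwarz inequality and (3) yield
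$$|(\operatorname{div}v,q^-)|\le\big(a(v,v)/m\big)^{1/2}\big(\|q^-\|+O(\theta_n)\big).$$
This proves (12) for large $n$. ∎

### 3.2 Block Diagonal Preconditioners

**Theorem 1.** *Let $K$ be constant and $0<\theta<1$. There are $R,t_0>0$ such that, for each $\tau K\in(0,t_0]$ and all sufficiently small $h$, the following hold.*

1. *$\kappa(\mathcal B_D\mathcal A)\ge\theta\Lambda$.*
2. *Every SPD block $N_p$ of range at most $R$ satisfies $\kappa(N_p^{-1}S_p)\ge\theta\Lambda_\Omega$.*
3. *Let $d=2$, let $N_p$ be as in part 2, and let $N_u$ be the elasticity matrix for any admissible constant Lamé coefficients $\lambda',\mu'$. Then $\kappa(\mathcal N^{-1}\mathcal A)\ge\theta\sqrt\Lambda$.*

*Proof.* Let $\sigma\in(0,1)$. Choose $v^+\in V$ with $\|\operatorname{div}v^+\|=1$ and $a(v^+,v^+)<(1+\sigma)m/\Lambda_\Omega$. Apply Lemma 3 to $f=\operatorname{div}v^+$. Since $S$ is bounded, we may replace the $\psi_j$ by $C_c^\infty(\Omega)$ functions with disjoint supports and retain (12).

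Let $R>0$ be at most half of every distance between these supports. Choose $t_0$ so that $m\big(t_0\|\nabla q^-\|^2+(Sq^-,q^-)\big)<1+\sigma$. For small $h$, the range condition and (10) give

$$\|q_h^+\|_{N_p}=\|q_h^-\|_{N_p},\qquad(\operatorname{div}v_h^+,q_h^+)>1-\sigma,\qquad m\|q_h^-\|_{S_p}^2<1+\sigma. \tag{13}$$

Also, $\|q_h^-\|=\|q_h^+\|>1-\sigma$.

For $\mathcal B_D$, testing with $(u,0)$ shows that $\beta\ge1$. By Lemma 2(b),
$$\gamma\le\frac{\|q_h^-\|_{S_p}^2}{\zeta^{-2}\|q_h^-\|^2}\le\frac{1+\sigma}{(1-\sigma)^2\Lambda}.$$
Next, by (13),
$$\kappa(N_p^{-1}S_p)\ge\frac{\|q_h^+\|_{S_p}^2}{\|q_h^-\|_{S_p}^2}\ge\frac{(\operatorname{div}v_h^+,q_h^+)^2}{a(v_h^+,v_h^+)\|q_h^-\|_{S_p}^2}\ge\frac{(1-\sigma)^2}{(1+\sigma)^2}\Lambda_\Omega.$$
These estimates give parts 1 and 2 for small $\sigma$.

For $d=2$, we have $m/\Lambda_\Omega=\zeta^2$, so (3) gives $(m-\zeta^2)e(v^+)^2<\sigma\zeta^2$. Take a divergence-free $w\in C_c^\infty(\Omega\setminus\overline H)^2$ with $a(w,w)=\sigma\zeta^2$, and put
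$$v^-=w+(1+\sigma)\,v_k/\|\operatorname{div}v_k\|.$$
Then $e(v^-)>e(v^+)$ and $\|\operatorname{div}v^-\|>\|\operatorname{div}v^+\|$. Both inequalities persist for the interpolants when $h$ is small. By (3), they imply $\|v_h^+\|_{N_u}\le\|v_h^-\|_{N_u}$ simultaneously for all admissible $\lambda',\mu'$.

For $q\in Q$, we have $(\operatorname{div}v_k,q)=-(v_k,\nabla q)$. Thus, (11) shows that, as $k\to\infty$,
$$\|\operatorname{div}v^-\|_*\to0,\qquad a(v^-,v^-)\to\big(\sigma+(1+\sigma)^2\big)\zeta^2.$$
Fixing $k$ large and then taking $h$ small, (10) gives $\|v_h^-\|_{S_u}^2<(1+4\sigma)\zeta^2$. By (8) and (13),
$$\kappa(\mathcal N^{-1}\mathcal A)\ge\frac{1-\sigma}{1+4\sigma}\sqrt\Lambda.\qquad∎$$

*Remark 2.* The proof of part 1 also applies to the spaces $H_0^1(\Omega)^d\times H_0^1(\Omega)$ used in the analysis of [1]. A bound on $\Lambda$ is therefore necessary for the robustness of $\mathcal B_D$ there. Part 3 covers block diagonal preconditioners built from the fixed-stress split, the undrained split, or any combination of the two with constant coefficients.

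### 3.3 Block Triangular Preconditioners

A large condition number could be caused by a few outlying eigenvalues. We check that this is not the case for the fixed-stress preconditioners
$$\mathcal B_U=\begin{pmatrix}A_u&B^T\\0&-N_p\end{pmatrix}^{-1},\qquad N_p=C+LM.$$
Up to the sign convention, [1] takes $L=\zeta^{-2}$. As there, GMRES is preconditioned from the right and uses the norm of $\operatorname{diag}(A_u,N_p)^{-1}$.

**Theorem 2.** *Let $d=2$, let $K$ be constant, and fix $L>0$ and $n\ge1$. For all sufficiently small $\tau K>0$, and then all sufficiently small $h$, there is an initial residual $r^0\ne0$ for which*
$$\|r^n\|\ge\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^n\|r^0\|.$$

*Proof.* Since $\mathcal A\mathcal B_U(0,G)^T=(0,S_pN_p^{-1}G)^T$, it suffices to consider $S_pN_p^{-1}$, which is self-adjoint in the $N_p^{-1}$ inner product. Multiplying $S_p$ and $N_p$ by $m$, we may assume that $m=1$. Write $t=\tau K=k^{-2}$.

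We use two properties of $S$:
$$S\Delta\phi=\Delta\phi\quad(\phi\in H_0^2(\Omega)),\qquad\|S\operatorname{div}v-\Lambda\operatorname{div}v\|=O(e(v))\quad(v\in V). \tag{14}$$
The first is classical in the theory of the Cosserat spectrum [15]. It follows from $a(\nabla\phi,w)=(\Delta\phi,\operatorname{div}w)$. The second follows from
$$a(\Lambda v,w)-(\operatorname{div}v,\operatorname{div}w)=2\mu\Lambda(\operatorname{dev}\varepsilon(v),\varepsilon(w)).$$

Fix $s\in(1/L,\Lambda/L)$ with $s\ne1$. We construct a smooth $q\in Q$, vanishing near $\Gamma_c$, such that
$$\|(s-1)t\Delta q+Sq-sLq\|=O(k^{-1})\|q\|. \tag{15}$$

If $s<1$, let $\xi^2=(sL-1)/(1-s)$ and $q=\chi_0\cos(\xi kx_1)$, with $0\ne\chi_0\in C_c^\infty(\Omega)$. Then $t\Delta q=-\xi^2q+O(k^{-1})$ in $L^2$. Hence, $Sq=q+O(k^{-1})$ by (14), and (15) follows.

If $s>1$, define $0<\xi<\xi'$ by
$$\xi'^2-\xi^2=\frac{sL-1}{s-1},\qquad\frac{\xi'-\xi}{\xi'+\xi}=b:=\frac{sL-1}{\Lambda-1}\in(0,1).$$
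For a profile $\psi(y)$, write $[\psi]=\chi(x)\psi(kx_2)\cos(\xi kx_1)$. Let $\approx$ denote equality up to $O(k^{-3/2})$ in $L^2$. The decaying profiles below satisfy $t\Delta[\psi]\approx[\psi''-\xi^2\psi]$.

Take $q=[e^{-\xi y}-e^{-\xi'y}]$, so that $\|q\|\asymp k^{-1/2}$. The profile
$$\varphi=\big(e^{-\xi y}-e^{-\xi'y}-(\xi'-\xi)ye^{-\xi y}\big)/(\xi'^2-\xi^2)$$
has $\varphi(0)=\varphi'(0)=0$ and $\varphi''-\xi^2\varphi=(1-b)e^{-\xi y}-e^{-\xi'y}$. Therefore, $[\varphi]\in H_0^2(\Omega)$ and $q\approx t\Delta[\varphi]+b\operatorname{div}v_{\xi k}$. By (11) and (14),
$$Sq\approx q+(sL-1)[e^{-\xi y}],\qquad(s-1)t\Delta q\approx-(sL-1)[e^{-\xi'y}].$$
Adding these relations proves (15).

Now fix $t$ and let $h\to0$. Then $q_h\to q$ in $H^1$, and the Galerkin elasticity solutions with data $q_h$ converge in energy. Using $(\nabla q,\nabla p)=-(\Delta q,p)$ for $p\in Q$, we obtain
$$\limsup_{h\to0}\frac{\|(S_p-sN_p)q_h\|_{N_p^{-1}}}{\|q_h\|_{N_p}}=O(k^{-1}).$$
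Thus, for small $t$ and then small $h$, there are eigenvalues $s_0,\dots,s_n$ as close as we like to the $n+1$ Chebyshev extremal points of $[1/L,\Lambda/L]$.

We finish with the argument of [9]. Let $l_j$ be the Lagrange polynomials for these eigenvalues, and put $\Sigma=\sum_j|l_j(0)|$. Choose $r^0$ in the span of the corresponding unit eigenvectors, with squared coefficients $|l_j(0)|/\Sigma$. Every polynomial $P$ of degree at most $n$ with $P(0)=1$ satisfies $1=\sum_jl_j(0)P(s_j)$. The Cauchy–Schwarz inequality then gives $\|r^n\|\ge\|r^0\|/\Sigma$. At the Chebyshev points,
$$\Sigma=T_n\Big(\frac{\Lambda+1}{\Lambda-1}\Big)<\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^n,$$
and this strict inequality persists at nearby points. ∎

For $L=1/m$, Proposition 1 gives a matching bound of $O(\sqrt\Lambda)$ iterations for a fixed residual reduction.

## 4 A Robust Preconditioner for All Poisson Ratios

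Theorem 1 leaves open the use of a displacement block with variable coefficients. Let $K\ge0$ be constant, and define
$$\ell^2=m(\tau K+\eta h^2),\qquad W(s)=\frac s{\sqrt{s^2+\ell^2}}.$$
The length $\ell$ is the distance over which the pressure diffuses in one time step, including the stabilization. On $[0,\infty)$, the function $W$ is increasing and $\ell^{-1}$-Lipschitz. It satisfies $W\le1$ and $W(cs)\le cW(s)$ for $c\ge1$.

Let $\mathcal Z$ be the set of vertices not on $\Gamma_t$, and let $\phi_z$ be the hat function of the vertex $z$. Put
$$w_z=W(\rho(z)+h),\qquad\omega_h=\sum_{z\in\mathcal Z}w_z^2\phi_z.$$
The preconditioner has the blocks

$$(N_uu,v)=a(u,v)+m(\omega_h\operatorname{div}u,\operatorname{div}v),\qquad N_p=C+M/m. \tag{16}$$

Thus, $N_u$ is the elasticity matrix with $\lambda$ replaced by $\lambda+(\lambda+2\mu)\omega_h(x)$.

**Theorem 3.** *Let $d=2$ or $3$, and let $K\ge0$ be constant. For all $\mu>0$, $\lambda>-2\mu/d$, $\eta\ge\delta/m$, $\tau$, and $h$, the blocks (16) satisfy*
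$$\kappa(\mathcal N^{-1}\mathcal A)\lesssim1.$$
*The bound depends on the domain only through the constants in (5) and (6). In particular, it involves no Korn constant.*

The proof needs two lemmas. Let $\Omega_z$ be the support of $\phi_z$, and let $M_z=\int_\Omega\phi_z\asymp h^d$. For a function $\varphi$, write $\varphi_z=(\varphi,\phi_z)/M_z$. Jensen's inequality gives $\sum_zM_z\varphi_z^2\le\|\varphi\|^2$.

**Lemma 4.** *For $v\in V_h$ and $f=\operatorname{div}v$, we have $\sum_z\|f-f_z\|_{\Omega_z}^2\lesssim e(v)^2$.*

*Proof.* First, let $v$ be piecewise linear. Across an interior face with unit normal $n$, the gradient jumps by $b\otimes n$ for some vector $b$. The jump of $f$ is $b\cdot n$, and the jump of $\operatorname{dev}\varepsilon(v)$ has squared norm
$$\tfrac12|b|^2+\big(\tfrac12-\tfrac1d\big)(b\cdot n)^2\ge\tfrac12(b\cdot n)^2.$$
Since $\Omega$ is Lipschitz, any two elements of $\Omega_z$ are joined by a chain of face-adjacent elements in $\Omega_z$. Such a chain has bounded length. Hence, $\|f-f_z\|_{\Omega_z}\lesssim\|\operatorname{dev}\varepsilon(v)\|_{\Omega_z}$, and we sum over $z$.

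For the Mini element, write $v=v^1+v^b$, where $v^b$ is the bubble part. The gradient of $v^b$ has mean zero on each element, so $e(v)^2=e(v^1)^2+e(v^b)^2$. Integration by parts gives $\|\operatorname{div}v^b\|\le\|\varepsilon(v^b)\|$, which is equivalent to $\|\operatorname{div}v^b\|\le e(v^b)$. The claim now follows from the linear case. ∎

The next lemma is the main step. It bounds the added local term by the deviatoric strain and the coupling to the pressure. Define
$$\|q\|_\ell^2=\|q\|^2+\ell^2\|\nabla q\|^2,\qquad\|f\|_{-\ell}=\sup_{q\in Q_h}\frac{(f,q)}{\|q\|_\ell}.$$

**Lemma 5.** *For $v\in V_h$ and $f=\operatorname{div}v$, we have $(\omega_hf,f)\lesssim e(v)^2+\|f\|_{-\ell}^2$.*

*Proof.* Write $e=e(v)$ and split $f=g+r$ as in Lemma 1. Set
$$X^2=\sum_{z\in\mathcal Z}M_zw_z^2g_z^2,\qquad q=\sum_{z\in\mathcal Z}w_z^2g_z\phi_z\in Q_h.$$
Since $\sum_zM_zr_z^2\le e^2$, Lemma 4 gives

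$$(\omega_hf,f)=\sum_{z\in\mathcal Z}w_z^2\Big(M_zf_z^2+\int_\Omega\phi_z(f-f_z)^2\Big)\lesssim X^2+e^2. \tag{17}$$

Moreover, $(f,q)\ge X^2-Xe$ and $\|q\|\le X$. We claim that

$$\ell\|\nabla q\|\lesssim X+e. \tag{18}$$

Granting this, $X^2-Xe\lesssim(X+e)\|f\|_{-\ell}$. Hence, $X\lesssim e+\|f\|_{-\ell}$, and the lemma follows from (17).

To prove (18), fix a vertex $x_T$ of each element $T$.

*Elements with $\rho(x_T)<7h$.* Here $\ell w_z\le\rho(z)+h\le9h$ at each vertex. The inverse inequality gives
$$\ell^2\|\nabla q\|_T^2\lesssim\ell^2h^{d-2}\sum_{z\in T\cap\mathcal Z}w_z^4g_z^2\lesssim\sum_{z\in T\cap\mathcal Z}M_zw_z^2g_z^2.$$
The total contribution of these elements is $\lesssim X^2$.

*Elements with $\rho(x_T)\ge7h$.* Define $\vartheta=W((\rho-2h)_+)$ on $\mathbb R^d$, and let $D_T\subset\mathbb R^d$ be the ball of radius $3h$ about $x_T$. On $D_T$ we have $\rho\ge4h$. Thus, $g$ is harmonic there, and $w_z\le5\vartheta$ on $D_T$ for every vertex $z$ of $T$.

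The patches of these vertices lie in the concentric closed ball of radius $2h$. The mean value property for $g$ and $\nabla g$ therefore gives, for vertices $z,z'$ of $T$,
$$h^dg_z^2\lesssim\|g\|_{D_T}^2,\qquad h^{d-2}|g_z-g_{z'}|^2\lesssim\|\nabla g\|_{D_T}^2.$$
Together with $|w_z^2-w_{z'}^2|\le(w_z+w_{z'})h/\ell$, this yields
$$\ell^2\|\nabla q\|_T^2\lesssim\ell^2h^{d-2}\max_{z,z'}|w_z^2g_z-w_{z'}^2g_{z'}|^2\lesssim\|\vartheta g\|_{D_T}^2+\ell^2\|\vartheta^2\nabla g\|_{D_T}^2.$$

By interior estimates, $\nabla g$ is square integrable on $\{\rho>h\}$. We may thus test $\Delta g=0$ with $\vartheta^4g$, which gives the Caccioppoli inequality
$$\ell\|\vartheta^2\nabla g\|_{\mathbb R^d}\le2\ell\|g\nabla(\vartheta^2)\|_{\mathbb R^d}\le4\|\vartheta g\|_{\mathbb R^d}.$$
The balls $D_T$ have bounded overlap, so these elements contribute $\lesssim\|\vartheta g\|_{\mathbb R^d}^2$ in total.

Finally, suppose that $\vartheta$ does not vanish identically on an element. Then all its vertices $z$ lie in $\mathcal Z$, and $\vartheta\le w_z$ on the element. Hence, $\vartheta^2\le\omega_h$ in $\Omega$. Since $f=0$ outside $\Omega$, (17) gives
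$$\|\vartheta g\|_{\mathbb R^d}\le(\omega_hf,f)^{1/2}+e\lesssim X+e.$$
This proves (18). ∎

*Proof of Theorem 3.* We have $A_u\le N_u$ and $C\le N_p$, so it remains to verify (7) with $c_1,c_2\lesssim1$. With $f=\operatorname{div}v$, note that
$$m\|q\|_{N_p}^2=\|q\|_\ell^2,\qquad\|Bv\|_{N_p^{-1}}^2=m\|f\|_{-\ell}^2.$$

For the first condition, the Cauchy–Schwarz inequality gives
$$|(f,q)|^2=\Big|\sum_{z\in\mathcal Z}q(z)(f,\phi_z)\Big|^2\le(\omega_hf,f)\sum_{z\in\mathcal Z}M_zq(z)^2w_z^{-2}.$$
We have $M_zq(z)^2\lesssim\|q\|_{\Omega_z}^2$, and $w_z^{-2}\le1+\ell^2/\rho^2$ on $\Omega_z$. By (6), the last sum is $\lesssim\|q\|_\ell^2$. Thus, $|(Bv,q)|\lesssim\|v\|_{N_u}\|q\|_{N_p}$.

For the second condition, we distinguish two cases. If $\Lambda\le2$, then $m(\omega_hf,f)\le2\zeta^2\|f\|^2\le2a(v,v)$. If $\Lambda\ge2$, then $m\,e(v)^2\le2a(v,v)$, and Lemma 5 gives
$$m(\omega_hf,f)\lesssim a(v,v)+\|Bv\|_{N_p^{-1}}^2.$$

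The third condition is (9), because $\|v\|_{N_u}^2\le2dm\|\nabla v\|^2$. ∎

*Remark 3.* Consider the plates $\Omega=(0,1)^2\times(0,s)$, with $1/s$ an integer and $\Gamma_c=\{x_1=0\}$. The field $v=(v_k,\frac12x_3\operatorname{div}v_k)$ satisfies $e(v)/\|\operatorname{div}v\|=O(k^{-1}+sk)$. Thus, $\Lambda_\Omega\to\Lambda$ as $s\to0$. By Theorem 1, no local pressure block approximates $S_p$ uniformly in both $s$ and $\Lambda$.

The bound in Theorem 3 is nevertheless uniform in both. Indeed, one-dimensional Hardy inequalities for the five drained faces give $c_H^2\le8$. A right inverse of the divergence with norm independent of $s$ is obtained by cutting the plate into cubes and solving on each with zero lateral boundary values. This bounds $\gamma_B$ from below.

*Remark 4.* As in [1], both blocks may be replaced by spectrally equivalent solvers. Suppose that $\Lambda\ge2$, that $\ell\lesssim h$, and that every element has a vertex off $\Gamma_t$. Then $(\omega_hf,f)\gtrsim\|f\|^2$ for $f\in\operatorname{div}V_h$. On a fixed domain, the ordinary Korn inequality then shows that $N_u$ is equivalent to $m$ times the vector Laplacian. We do not construct an optimal-cost solver for $N_u$ in general.

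## 5 A Lower Bound for Variable Conductivity

For bounded $\Lambda$, Proposition 1 allows an arbitrary conductivity. For constant conductivity, Theorem 3 allows an arbitrary $\Lambda$. We now show that, in the plane, local block diagonal preconditioners cannot have both properties.

The example consists of nearly sealed, highly conductive channels that join two distant regions. Compressing one region while expanding the other only moves fluid along the channels, whereas compressing both is resisted by the fluid. A local displacement block assigns the same norm to these two deformations.

**Theorem 4.** *Let $d=2$, and fix admissible $\lambda,\mu,\eta$, a time step $\tau$, and $0<\theta<1$. There are a conductivity $K$, taking two positive values on polygonal regions, and a number $R>0$ with the following property. For all sufficiently small $h$ and all SPD blocks $N_u,N_p$ of range at most $R$,*
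$$\kappa(\mathcal N^{-1}\mathcal A)\ge\theta\sqrt\Lambda.$$
*Conversely, the local blocks $A_u$ and $C+M/m$ give $\kappa(\mathcal N^{-1}\mathcal A)\lesssim\sqrt\Lambda$ for every $K$.*

*Proof.* The converse is Proposition 1. For the lower bound, let $\sigma\in(0,1)$.

*Step 1: the displacements.* Let $H_1\subset H$ be the half-disc of radius $r_0/4$ centered at $(r_0/2,0)$. Let $H_2=JH_1$, where $J=\operatorname{diag}(-1,1)$. Denote by $V_1$ the fields in $V$ that vanish outside $H_1$. Given $v^{(1)}\in V_1$, let $v^{(2)}(x)=Jv^{(1)}(Jx)$ on $H_2$, extended by zero, and put
$$v^\pm=v^{(1)}\pm v^{(2)}.$$
In $H$, the function $\operatorname{div}v^+$ is even in $x_1$, and $\operatorname{div}v^-$ is odd. By (11), with $\chi$ supported in the smaller disc, we can choose $v^{(1)}$ so that
$$\|\operatorname{div}v^+\|=1,\qquad a(v^-,v^-)=a(v^+,v^+)<(1+\sigma)\zeta^2.$$

*Step 2: the channels.* Apply the construction of Lemma 3 to $f=\operatorname{div}v^+$, with an even $\tilde f\in C_c(H_1\cup H_2)$. The squares come in mirror pairs with equal coefficients and equal signs. We index the pairs by $j$ with $j_1>0$.

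Join the two squares of each pair by a symmetric path. It rises from the midpoints of their top edges into the gap above their row and runs horizontally in that gap. Within a row, pairs farther from the axis use higher paths. The resulting sets are disjoint and, for a fine enough grid, lie in $H$.

Let $U_j$ and $U_j'$ be their open $\varrho$- and $2\varrho$-neighborhoods in the maximum norm. For small $\varrho$, these are symmetric, simply connected polygons, and the closures of the $U_j'$ are disjoint subsets of $H$. The exterior $U_0=\Omega\setminus\bigcup_j\overline{U_j'}$ is then a connected Lipschitz domain whose boundary contains $\Gamma_t$. Let $Z=\bigcup_j(U_j'\setminus U_j)$ be the union of the channel walls.

Choose $\psi_j\in C_c^\infty(U_j')$ with $0\le\psi_j\le1$ and $\psi_j=1$ on $U_j$, and use these functions to form $q^\pm$. As $\varrho\to0$, we have $|Z|\to0$, and $\psi_j$ tends in $L^2$ to the indicator of its pair of squares. Thus, (12) holds for small $\varrho$.

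*Step 3: removing the sources from the walls.* The operator $\operatorname{div}:V_1\to L^2(H_1)$ has a bounded right inverse. We can therefore subtract from $v^{(1)}$ a field in $V_1$ with divergence $1_Z\operatorname{div}v^{(1)}$, whose $H^1$ norm tends to zero with $\varrho$. We redefine $v^{(2)}$ and $v^\pm$ accordingly. Then $\operatorname{div}v^\pm=0$ on $Z$, and we fix $\varrho$ so small that

$$(\operatorname{div}v^+,q^+)>1-\sigma,\qquad a(v^-,v^-)<(1+\sigma)\zeta^2,\qquad m(Sq^-,q^-)<1+\sigma. \tag{19}$$

*Step 4: the conductivity.* Set $\tau K=t_0$ on $Z$ and $\tau K=t_1$ elsewhere. Since $\nabla q^-$ vanishes outside $Z$,
$$(\tau K\nabla q^-,\nabla q^-)=t_0\|\nabla q^-\|^2.$$
The odd function $\operatorname{div}v^-$ has mean zero on each channel $U_j$ and vanishes on $Z$. Poincaré's inequality on the channels and Friedrichs' inequality on $U_0$ give
$$|(\operatorname{div}v^-,q)|\le c\|\nabla q\|_{\Omega\setminus Z},\qquad q\in Q,$$
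with $c$ independent of $t_0$ and $t_1$. Hence, $\|\operatorname{div}v^-\|_*^2\le c^2/t_1$.

Fix $t_0>0$ small and $t_1$ large. By (10) and (19), for all small $h$,
$$(\operatorname{div}v_h^+,q_h^+)>1-\sigma,\qquad\|v_h^-\|_{S_u}^2<(1+\sigma)\zeta^2,\qquad m\|q_h^-\|_{S_p}^2<1+\sigma.$$

*Step 5: locality.* Let $R>0$ be less than $r_0/4$ and less than half of every distance between the sets $U_j'$. For small $h$, all blocks of range at most $R$ satisfy
$$\|v_h^+\|_{N_u}=\|v_h^-\|_{N_u},\qquad\|q_h^+\|_{N_p}=\|q_h^-\|_{N_p}.$$
Therefore, (8) gives $\kappa(\mathcal N^{-1}\mathcal A)\ge\frac{1-\sigma}{1+\sigma}\sqrt\Lambda$. Taking $\sigma$ small completes the proof. ∎

## 6 Conclusions

For stabilized two-field discretizations with a clamped part and a free, drained part of the boundary, the block diagonal preconditioner of [1] is robust exactly when $\Lambda$ stays bounded. In the plane, retuning its constants or redesigning its local pressure block can reduce the worst-case condition number from order $\Lambda$ to order $\sqrt\Lambda$, and no further.

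For constant conductivity, a boundary-layer modification of one Lamé coefficient gives a uniform bound over the whole admissible range of Poisson ratios. For variable conductivity in the plane, $\sqrt\Lambda$ is the optimal order among all local block diagonal preconditioners.

The lower bounds concern sufficiently fine meshes, and we have not quantified how fine. They also leave open whether an efficient method with nonlocal blocks, or one that does not separate the fields, can be robust in the Poisson ratio and a variable conductivity at once.
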